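\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\RR}{{\bf R}}
\newcommand{\GG}{{\cal G}}
\newcommand{\MM}{{\cal M}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Staircase Law of Bayes Learning Curves\\ in Singular Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes learning in a singular model is expected to pass through a sequence of phases as the sample grows. The existing asymptotic theory fixes the true distribution, so it describes only the last phase. In this paper, we describe the whole learning curve of a compact analytic model, uniformly over all true distributions in the model. We prove that the curve is a staircase with a bounded number of stages. Inside each stage, the expected generalization error is asymptotically either constant or equal to $\lambda/n$, where $n$ is the sample size and $\lambda$ belongs to a finite set of positive rational numbers determined by the model and the prior. Each transition occupies a bounded interval of $\log n$. The proof applies resolution of singularities to the parameter and the true parameter together, and then uses Watanabe's equations of states at every scale. We also give a necessary and sufficient condition for long plateaus. They occur in neural networks with two or more hidden units, for which Bayes estimation with a positive analytic prior has worst-case error of order $(\log n)/n$, whereas that of maximum likelihood is $O(1/n)$.
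\end{abstract}

\section{Introduction}

Neural networks, reduced rank regressions, and Boltzmann machines with hidden units are singular statistical models: different parameters can define the same distribution, and the Fisher information matrix can degenerate. Watanabe \cite{W2001,W2010} proved that, when the true distribution belongs to such a model, the expected Bayes generalization error is $\lambda/n+o(1/n)$. The rational number $\lambda$, called the learning coefficient, is determined by the singularities of the set of true parameters.

This theorem is not uniform in the true distribution. An arbitrarily small perturbation of a singular true parameter can change $\lambda$, although it hardly changes the error at any given $n$. If the true parameter is close to a singularity without lying on it, the theorem applies only after the sample has become large enough to separate the two.

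A picture of the earlier part of learning was proposed in \cite[Section 7.6]{Book} and developed in \cite{Chen,Elliott}. The parameter set is divided into phases, each phase is given the free energy $nL_{\alpha}+\lambda_{\alpha}\log n+c_{\alpha}$, and the posterior distribution is supposed to move whenever the smallest free energy changes. As Chen et al.\ \cite{Chen} point out, this argument compares asymptotic formulas at finite $n$, and they test it by experiment. Rigorous calculations exist for particular models whose true distribution is at distance of order $1/\sqrt n$ from a singularity \cite{WA,Kariya}. General finite-sample theories give upper bounds on the error or bounds on its cumulative sum \cite{HKST,HO,Barron,WY}. To our knowledge, it has remained open which shapes the learning curve of a general analytic model can have, how many phases it can contain, and how long they can last.

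In this paper, we answer these questions for true distributions contained in the model. We prove that the sample sizes can be cut into at most $J$ intervals, inside each of which one of the two laws
\[
E[B_{g}]\cong\frac{\lambda}{n}\quad(\lambda\in\Lambda),
\qquad\qquad
E[B_{g}]\cong\mbox{constant}
\]
holds for the Bayes generalization error $B_{g}$. The number $J$, the finite set $\Lambda$, and the accuracy of the approximation are independent of the true distribution.

The central idea is taken from \cite{W2010}. There the expected Bayes error of the ordinary posterior is shown to be asymptotically the mean of the Gibbs generalization and training errors, and a partial integration shows that the sum of these two errors is asymptotically free of noise. We observe that the partial integration needs the prior to be homogeneous only near the scale $1/n$, and we prove that homogeneity can fail only near a bounded number of scales.

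The paper has six sections. Section 2 states the main results, and Section 3 applies them to two learning machines. Section 4 proves the theorems. Sections 5 and 6 contain the discussion and the conclusion. The lemmas are proved in the Appendix.

\section{Main Results}

Let $p(x|w)>0$ be a probability density with respect to a fixed measure $dx$, where $w\in W\subset\RR^{d}$, and let $\varphi(w)$ be a prior density. The samples $X_{1},X_{2},\ldots$ and the test sample $X$ are drawn independently from $p(x|v)$, where $v\in W$ is the true parameter. Put
\[
f(x,w,v)=\log\frac{p(x|v)}{p(x|w)},\qquad K(w,v)=E_{X}[f(X,w,v)],
\]
and $K_{n}(w,v)=(1/n)\sum_{i=1}^{n}f(X_{i},w,v)$. The posterior density is proportional to $e^{-nK_{n}}\varphi$, and the average over it is denoted by $\av{\cdot}_{n}$. The Bayes generalization error and the Gibbs generalization and training errors are
\[
B_{g}(n)=E_{X}\Bigl[\log\frac{p(X|v)}{\av{p(X|w)}_{n}}\Bigr],\quad
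G_{g}(n)=\av{K}_{n},\quad G_{t}(n)=\av{K_{n}}_{n}.
\]
The {\it learning curve} is $\GG(n,v)=E[B_{g}(n)]$, where $E[\cdot]$ is the expectation over the samples.

Throughout, subanalytic means globally subanalytic. We use three conditions.

\noindent{\bf (A.1)} The set $W$ is compact, connected, and subanalytic. The prior has a subanalytic Lebesgue density $\varphi$, and its support is $W$.

\noindent{\bf (A.2)} Fix $w_{0}\in W$ and put $p_{0}(x)=p(x|w_{0})$. The function $\ell(x,w)=\log(p_{0}(x)/p(x|w))$ extends holomorphically in $w$ to an open set $W^{*}\subset{\bf C}^{d}$ containing $W$. There is a function $M(x)$ such that $|\ell(x,w)|\leq M(x)/2$ on $W^{*}$ and $\int e^{sM(x)}p_{0}(x)dx<\infty$ for every $s>0$.

\noindent{\bf (A.3)} The model contains more than one distribution.

\vskip3mm\noindent
{\bf Remark.} (1) Condition (A.1) holds if $W$ is a box or a ball and $\varphi$ is the restriction of a positive analytic function. Condition (A.2) holds for neural networks of any depth with analytic activation functions and bounded inputs, with either gaussian output noise or a softmax output. It also holds for every positive analytic model on a finite sample space. \\
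(2) The letters $c$ and $C$ denote positive constants which may change from line to line. They depend on the model and the prior, but never on $v$ or $n$.
\vskip3mm

Let us introduce two deterministic functions,
\[
V(t,v)=\int_{K(w,v)\leq t}\varphi(w)dw,\qquad
S(n,v)=\min_{t>0}\{nt-\log V(t,v)\},
\]
where $n>0$ is real. Let $t(n,v)$ be the largest $t$ that attains the minimum. The first theorem holds at every sample size.

\begin{Theorem}\label{T1}
For every $0<\epsilon<1$ there is $C_{\epsilon}>0$ such that, for all $v\in W$ and all integers $n\geq 1$,
\[
(1-\epsilon)\,t((1+\epsilon)n,v)-\frac{C_{\epsilon}}{n}
\leq\GG(n,v)\leq
(1+\epsilon)\,t((1-\epsilon)n,v)+\frac{C_{\epsilon}}{n}.
\]
\end{Theorem}

We say that $n$ is {\it $R$-deep} in an interval $(N,N')$ if $RN\leq n\leq N'/R$. The next theorem is our main result.

\begin{Theorem}\label{T2} {\bf (Staircase Law).}
There exist an integer $J$, a finite set $\Lambda$ of positive rational numbers, and a function $R(\epsilon)<\infty$ of $\epsilon>0$, all independent of $v$, with the following property. For every $v\in W$ there are numbers
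\[
1=N_{0}<N_{1}<\cdots<N_{k}=\infty\qquad(k\leq J)
\]
such that each stage $(N_{i-1},N_{i})$ is of one of two kinds.\\
(1) {\bf Descent.} There is $\lambda_{i}\in\Lambda$ such that, for every $\epsilon>0$ and every integer $n$ which is $R(\epsilon)$-deep in the stage,
\[
|n\,\GG(n,v)-\lambda_{i}|\leq\epsilon.
\]
(2) {\bf Plateau.} There is $\kappa_{i}>0$ such that, for every $\epsilon>0$ and every integer $n$ which is $R(\epsilon)$-deep in the stage,
\[
|\GG(n,v)/\kappa_{i}-1|\leq\epsilon.
\]
In this case $N_{i}<\infty$ and
\begin{equation}\label{eq:height}
\frac{c}{N_{i-1}}\leq\kappa_{i}\leq\frac{C\log(eN_{i})}{N_{i}}.
\end{equation}
\end{Theorem}

\noindent{\bf Remark.} (1) The last stage is a descent, and $\lambda_{k}$ is the learning coefficient at $v$. The pointwise theory of \cite{W2001,W2010} describes this stage. The content of Theorem \ref{T2} is its uniformity: as $v$ varies, the earlier stages can become arbitrarily long, while the total length of the excluded intervals of $\log n$ stays below $2J\log R(\epsilon)$.\\
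(2) By eq.(\ref{eq:height}), a plateau satisfies $N_{i}/N_{i-1}\leq C\log(eN_{i})$.

\begin{Corollary}\label{C1}
Let $\alpha\notin\{0,1\}$ and $A>1$. There is $Q<\infty$, independent of $v$ and $\gamma>0$, such that if $n'<n''$ are positive integers and
\[
\gamma n^{-\alpha}\leq\GG(n,v)\leq A\gamma n^{-\alpha}\qquad(n'\leq n\leq n''),
\]
then $n''/n'\leq Q$.
\end{Corollary}

Indeed, with $\epsilon=\min(1,\min\Lambda)/2$, the interval $[n',n'']$ contains a subinterval of ratio at least $(n''/n')^{1/J}/R(\epsilon)^{2}$ on which $\GG$ is within a bounded factor of $\lambda_{i}/n$ or of $\kappa_{i}$. Thus no choice of the true distribution makes a fixed analytic model follow any other power law over an arbitrarily long range.

Lastly, we consider the worst true distribution. Put $\GG^{*}(n)=\sup_{v\in W}\GG(n,v)$.

\begin{Theorem}\label{T3}
(1) Every maximum likelihood estimator $\hat w$ satisfies
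\[
\sup_{v\in W}E[K(\hat w,v)]\leq C/n.
\]
(2) The sequence $n\GG^{*}(n)/\log n$ converges to a finite limit.\\
(3) The following conditions are equivalent.\\
(a) $n\GG^{*}(n)$ is bounded.\\
(b) There is $C$ such that $V(2t,v)\leq CV(t,v)$ for all $t>0$ and $v\in W$.\\
(c) The ratios $N_{i}/N_{i-1}$ of the plateaus constructed in the proof of Theorem \ref{T2} are bounded uniformly in $v$.
\end{Theorem}

\section{Examples of Staircases}

This section shows that both kinds of stage occur before the last one.

\subsection{Three Descents}

Let $p(x|w)$ be the normal density on $\RR^{2}$ with mean $w$ and identity covariance, and let $\varphi$ be uniform on
\[
W=\{w\,;\,0\leq w_{1}\leq 1,\ 0\leq w_{2}\leq w_{1}^{2}\}.
\]
Take $v=(\delta,0)$ with small $\delta>0$, and put $r=\sqrt{2t}$. Then $V(t,v)$ is the prior mass of the disc of radius $r$ about $v$. It has order $r^{3}$ for $\delta\leq r\leq 1$, order $\delta^{2}r$ for $\delta^{2}\leq r\leq\delta$, and order $r^{2}$ for $r\leq\delta^{2}$. The proof of Theorem \ref{T2} identifies the coefficient of a descent with the exponent of $V$ near $t=1/n$. Hence the long stages have the following coefficients.
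\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Range & $1\ll n\ll\delta^{-2}$ & $\delta^{-2}\ll n\ll\delta^{-4}$ & $\delta^{-4}\ll n$\\
\hline
$\lambda_{i}$ & $3/2$ & $1/2$ & $1$\\
\hline
\end{tabular}
\end{center}
The coefficients are not monotone. Moreover, the learning coefficient of this model is $3/2$ at the origin and $1$ everywhere else. The value $1/2$ belongs to no fixed true distribution, so $\Lambda$ cannot be obtained by listing the pointwise coefficients.

\subsection{Plateaus in Neural Networks}

Let the input $x$ be uniform on $[-1,1]$, and let the output $y$ be normal with variance one and mean
\[
F_{w}(x)=\sum_{k=1}^{H}a_{k}\tanh(b_{k}x),\qquad w=(a,b)\in W=[-1,1]^{2H}.
\]
Let $\varphi$ be the restriction to $W$ of any positive analytic function, normalized to be a density. Fix $0<b_{1}^{*}<\cdots<b_{H}^{*}<1$, and let $v_{\delta}$ be the parameter with $a_{k}=\delta$ and $b_{k}=b_{k}^{*}$.

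\begin{Theorem}\label{T4}
Assume $H\geq 2$. For all sufficiently small $\delta>0$,
\[
c\,\delta^{2}\leq\GG(n,v_{\delta})\leq C\delta^{2}
\qquad\mbox{if}\qquad
\frac{C}{\delta^{2}}\leq n\leq\frac{c\log(1/\delta)}{\delta^{2}}.
\]
Consequently, the limit of $n\GG^{*}(n)/\log n$ is positive.
\end{Theorem}

\noindent{\bf Remark.} At the end of this range, the Bayes error exceeds the maximum likelihood error by at least a constant times $\log n$. A similar loss is known for consistent model selection and for averaging over nested models \cite{Yang,EGR}. Here it occurs in a single model with a smooth prior. The large prior mass near the zero function delays the learning of a weak signal.

\section{Uniform Singular Learning Theory}

We now prove the four theorems. The argument $v$ is omitted when no confusion can arise.

\subsection{Outline of the Proof}

(1) Resolution of $K(w,v)$ in both variables gives one standard form of the log likelihood for all true distributions.\\
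(2) The posterior average of $K$ is compared with $t(n)$.\\
(3) Away from a bounded number of scales, $V(t)$ is close to a power of $t$, and the prior distribution of the resolved coordinates hardly depends on $t$.\\
(4) A plateau is an interval of $n$ during which $t(n)$ stays near one exceptional scale. The remaining intervals are descents.\\
(5) A uniform equation of state reduces $\GG$ to $G_{g}+G_{t}$. On a plateau this sum is evaluated by (2), and on a descent by partial integration.

\subsection{Basic Properties}

By (A.2), $K$ is analytic near $W\times W$. By (A.3) and the connectedness of $W$, each level set of $K(\cdot,v)$ has measure zero. Therefore $V$ is continuous in $t$, $V(0)=0$, $V(t)>0$ for $t>0$, and $V(t)=1$ for $t\geq\overline K=\max_{W\times W}K$. Hence $t(n)$ exists and $0<t(n)\leq\overline K$.

Comparing the minimizers for $n<n'$ gives
\begin{equation}\label{eq:concave}
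(n'-n)\,t(n')\leq S(n')-S(n)\leq(n'-n)\,t(n),
\end{equation}
so $t(n)$ is nonincreasing. Comparing $t(n)$ with $t(n)/2$ gives
\begin{equation}\label{eq:half}
n\,t(n)\leq 2\log\frac{V(t(n))}{V(t(n)/2)}.
\end{equation}
Also, for $0<t<t'$,
\begin{equation}\label{eq:jump}
nt'\leq\log\frac{V(t')}{V(t)}\quad\Longrightarrow\quad t(n)>t,
\end{equation}
because on $(0,t]$ the minimized function is larger than $-\log V(t)\geq nt'-\log V(t')$.

We use three results of real geometry. {\it Definable} means definable in the structure $\RR_{\rm an,exp}$, which is generated by the subanalytic sets and the exponential function. Definability is preserved by composition, differentiation, suprema, and infima.

\noindent{\bf (G.1)} The structure $\RR_{\rm an,exp}$ is o-minimal \cite{DMM}. It has the following properties \cite{Dries}. For a definable family of functions of one real variable, a uniformly bounded number of points cut the domain of each function into intervals on which it is $C^{1}$ and monotone. From a definable family of nonempty sets one can choose a point of each set definably, and the same holds with subanalytic in place of definable. Also, a subanalytic function of $t$ has a convergent Puiseux expansion as $t\rightarrow+0$ \cite{LR}.

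\noindent{\bf (G.2)} If the sets of a subanalytic family have finite volume, then the volume is a polynomial in finitely many subanalytic functions of the parameters and their logarithms \cite{CLR}. We call such a function {\it constructible}. By taking the region under a graph, finite integrals of nonnegative subanalytic functions are constructible. In particular $V(t,v)$ is constructible, and $t(n,v)$ is definable.

\noindent{\bf (G.3)} Let $F(v,t)$ be constructible on $W\times(0,\infty)$. By the preparation theorem of Lion and Rolin \cite{LR}, in the form of \cite[Theorem A and Definition 2.1]{Opris}, the domain has a finite partition into definable cells, on each of which
\begin{gather*}
F=A(v)\,|y_{0}|^{q_{0}}\cdots|y_{r}|^{q_{r}}\,U(v,t),\\
y_{0}=t-\Theta_{0}(v),\qquad y_{j}=\log|y_{j-1}|-\Theta_{j}(v).
\end{gather*}
The rational numbers $q_{j}$ depend only on the cell, the $y_{j}$ do not vanish, and $U$ lies between two positive constants. On each cell, either $\Theta_{0}\equiv 0$ or $|y_{0}|<\epsilon_{0}t$ for a constant $\epsilon_{0}<1$. For fixed $v$, a nonempty fiber of a cell is a point or an open interval.

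By Puiseux expansion, a positive constructible function of one variable is asymptotic to $c\,t^{q}|\log t|^{k}$ as $t\rightarrow+0$, where $k$ is a nonnegative integer. If the function tends to zero, then $q>0$.

\subsection{Resolution of Singularities}

Put $m=2d$, and let $\|\cdot\|_{0}$ be the norm of $L^{2}(p_{0})$. The next lemma is the standard form of \cite[Lemma 4]{W2010}, with the true parameter included among the variables.

\begin{Lemma}\label{L1}
There are a finite disjoint union $\MM\subset\RR^{m}$ of closed cubes, a subanalytic map $u(w,v)\in\MM$ defined where $K(w,v)>0$, and a function $a(x,u)$ analytic in $u\in\MM$, such that, for $x$ outside a fixed null set,
\[
f(x,w,v)=\sqrt{K(w,v)}\;a(x,u(w,v)).
\]
All derivatives of $a$ in $u$ of orders $0,\ldots,m+1$ are bounded by $CM(x)$, and
\[
c\leq\|a(\cdot,u(w,v))\|_{0}\leq C.
\]
\end{Lemma}

\subsection{Empirical Processes}

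For samples from $p(x|v)$, define a process on $\MM$ by
\[
\xi_{n}(u)=\frac{1}{\sqrt n}\sum_{i=1}^{n}\{E_{X}[a(X,u)]-a(X_{i},u)\},
\]
and let $\zeta_{n}=\sup_{\MM}(|\xi_{n}|+|\nabla\xi_{n}|)$. With $s=nK(w,v)$ and $u=u(w,v)$, Lemma \ref{L1} gives
\begin{equation}\label{eq:standard}
nK_{n}=s-\sqrt s\,\xi_{n}(u).
\end{equation}

\begin{Lemma}\label{L2}
(1) $E[\zeta_{n}^{4}]\leq C$.\\
(2) For $0<\eta\leq 1/4$,
\[
(1-3\eta)\,n\,t((1+\eta)n)-C_{\eta}\leq E[\av{s}_{n}]\leq(1+3\eta)\,n\,t((1-2\eta)n)+C_{\eta}.
\]
(3) $E[\av{s^{2}}_{n}]\leq C(1+n\,t(n/2))^{2}$.
\end{Lemma}

\subsection{Volumes and Stages}

\begin{Lemma}\label{L3}
There are constants $D,t_{0}>0$ and $A>1$ such that, for all $v$,\\
(1) $V(t)\geq c\,t^{D}$ for $0<t\leq 1$,\\
(2) $V(At)\geq 2V(t)$ for $0<t\leq t_{0}$,\\
(3) $c\leq n\,t(n)\leq C\log(en)$ for $n\geq 1$.
\end{Lemma}

We use the logarithmic scale $\tau=\log t$. The local exponent of the volume is
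\[
L(\tau)=\frac{d}{d\tau}\log V(e^{\tau}).
\]
Let $\pi_{\tau}$ be the distribution of $u(w,v)$ when $w$ is drawn from the prior conditioned on $K(w,v)\leq e^{\tau}$. To measure its dependence on the scale, put
\begin{align*}
P(\tau,z)&=\int e^{z\cdot u}\,\pi_{\tau}(du),\\
\Delta(\tau)&=\sup\{|P(\tau',z)-P(\tau,z)|\,;\,|\tau'-\tau|\leq 1,\ z\in[0,1]^{m}\}.
\end{align*}

\begin{Lemma}\label{L4}
There is a finite set $\Lambda$ of positive rational numbers with the following property. For each $v$ there is a set $T\subset\RR$ of at most $C$ points, whose largest element is $\log\overline K$. Put $h(\tau)={\rm dist}(\tau,T)$. For each component $I$ of $(-\infty,\log\overline K)\setminus T$, the function $L$ exists on $I$, and there is $\lambda_{I}\in\Lambda$ such that
\begin{equation}\label{eq:homog}
|L(\tau)-\lambda_{I}|\leq\frac{C}{h(\tau)},\qquad
\Delta(\tau)\leq\frac{C}{h(\tau)^{1/(m+1)}}\qquad(\tau\in I).
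\end{equation}
\end{Lemma}

The points of $T$ are the exceptional scales. They determine a staircase for the function $t(n)$.

\begin{Lemma}\label{L5}
For each $v$, the interval $[1,\infty)$ can be cut into at most $C$ stages, each of one of the following kinds. Below, $R$ is any number larger than a fixed constant.\\
(1) There is $\lambda\in\Lambda$ such that $\lambda/2\leq n\,t(n)\leq 3\lambda/2$ in the stage. If $n$ is $R$-deep, then $-\log n$ belongs to a component $I$ with $\lambda_{I}=\lambda$, and $h(-\log n)\geq\log R-C$.\\
(2) The stage is bounded, and there is $\kappa$ satisfying eq.(\ref{eq:height}) such that $c\leq t(n)/\kappa\leq C$ in the stage. If $n$ is $R$-deep, then $|t(n)/\kappa-1|\leq C/R$.
\end{Lemma}

\subsection{A Uniform Equation of State}

By eq.(\ref{eq:standard}), the scaled mean of the two Gibbs errors is
\[
\Phi_{n}\equiv\frac n2\,(G_{g}(n)+G_{t}(n))=\Bigl\langle s-\frac12\sqrt s\,\xi_{n}(u)\Bigr\rangle_{n}.
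\]
For fixed $v$, the equations of states in \cite{W2010} imply $n\GG(n)-E[\Phi_{n}]\rightarrow 0$. We need this relation uniformly in $v$.

\begin{Lemma}\label{L6}
For all $v$ and all integers $n\geq 1$,
\[
|(n+1)\,\GG(n)-E[\Phi_{n+1}]|\leq C\,\frac{(\log en)^{3/2}}{\sqrt n}.
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{T1}}

For $0<\eta\leq 1/4$,
\[
|\Phi_{n}-\av{s}_{n}|\leq\eta\av{s}_{n}+\frac{\zeta_{n}^{2}}{16\eta}.
\]
We apply this inequality and Lemma \ref{L2} with $n+1$ samples. Lemma \ref{L6} then gives
\begin{align*}
\GG(n)&\leq(1+\eta)(1+3\eta)\,t((1-2\eta)(n+1))+C_{\eta}/n,\\
\GG(n)&\geq(1-\eta)(1-3\eta)\,t((1+\eta)(n+1))-C_{\eta}/n.
\end{align*}
Take $\eta=\epsilon/8$. Since $t(\cdot)$ is nonincreasing, the theorem follows for $n\geq 2/\epsilon$. For smaller $n$, the upper bound follows in the same way. The lower bound holds after enlarging $C_{\epsilon}$, because $t(\cdot)\leq\overline K$ and $\GG\geq 0$. (Q.E.D.)

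\subsection{Proof of Theorem \ref{T2}}

We use the stages of Lemma \ref{L5}.

Firstly, let $n$ be $R$-deep in a stage of kind (2), and let $0<\epsilon'\leq 1/2$. The numbers $(1\pm\epsilon')n$ are $R/2$-deep, and $1/n\leq C\kappa/R$ by eq.(\ref{eq:height}). Theorem \ref{T1} gives
\[
|\GG(n)/\kappa-1|\leq\epsilon'+C'_{\epsilon'}/R.
\]
Choosing first $\epsilon'$ and then $R$ proves that the stage is a plateau.

Secondly, we treat the stages of kind (1). Suppose that no uniform $R(\epsilon)$ exists for some $\epsilon$. Since $\Lambda$ is finite, there are $\lambda\in\Lambda$ and sequences $v_{j}$, $n_{j}$, and $R_{j}\rightarrow\infty$ such that $n_{j}$ is $R_{j}$-deep in a stage of $v_{j}$ with coefficient $\lambda$, and
\[
|n_{j}\GG(n_{j},v_{j})-\lambda|>\epsilon.
\]
Write $v=v_{j}$ and $n=n_{j}+1$. Then $n\rightarrow\infty$, and $n$ is $R_{j}/2$-deep. By Lemma \ref{L6}, we reach a contradiction if we show that $E[\Phi_{n}]\rightarrow\lambda$ along a subsequence.

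Let $\omega_{j}$ be the image of the measure $\varphi(w)dw/V(1/n)$ under $w\mapsto(s,u)\in[0,\infty)\times\MM$. By Lemma \ref{L5}, $h(-\log n)\rightarrow\infty$. Integrating the first inequality of eq.(\ref{eq:homog}), we obtain, for each $b>0$,
\begin{equation}\label{eq:radial}
\omega_{j}(s\leq b)=\frac{V(b/n)}{V(1/n)}\rightarrow b^{\lambda}.
\end{equation}
Since $\MM$ is compact, we may pass to a subsequence on which $\pi_{-\log n}$ converges weakly to a probability measure $\pi$. By the second inequality of eq.(\ref{eq:homog}),
\[
P(\log(b/n),z)-P(-\log n,z)\rightarrow 0\qquad(z\in[0,1]^{m}).
\]
A measure on $\MM$ is determined by its Laplace transform on $[0,1]^{m}$. Hence $\pi_{\log(b/n)}\rightarrow\pi$ for every $b>0$, and the $u$-marginal of $\omega_{j}$ restricted to $\{s\leq b\}$ converges to $b^{\lambda}\pi$. Dividing $[0,b]$ into short intervals shows that, on each set $[0,b]\times\MM$, the measure $\omega_{j}$ converges weakly to the product
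\[
\omega(ds,du)=\lambda s^{\lambda-1}ds\;\pi(du).
\]

We also need to control large $s$. Put $t'=t(n/2)$. Its minimizing property gives
\[
V(b/n)\,e^{-b/2}\leq V(t')\,e^{-nt'/2}\leq V(t').
\]
Since $n/2$ lies in the same stage, $nt'\leq 3\lambda$, so $V(t')/V(1/n)$ is bounded by eq.(\ref{eq:radial}). Therefore, for all large $j$,
\begin{equation}\label{eq:tail}
\omega_{j}(s\leq b)\leq Ce^{b/2}\qquad(b>0).
\end{equation}

For a function $\xi$ on $\MM$, define
\[
\Psi_{j}(\xi)=\frac{\int(s-\frac12\sqrt s\,\xi(u))\,e^{-s+\sqrt s\,\xi(u)}\,d\omega_{j}}{\int e^{-s+\sqrt s\,\xi(u)}\,d\omega_{j}},
\]
so that $\Phi_{n}=\Psi_{j}(\xi_{n})$. Fix $A>0$ and consider all $\xi$ with $\sup(|\xi|+|\nabla\xi|)\leq A$. The two families of integrands are equicontinuous on compact sets and bounded by $C_{A}e^{-3s/4}$. By eq.(\ref{eq:tail}), both integrals converge to the corresponding integrals over $\omega$, uniformly in such $\xi$. The limiting denominators are bounded away from zero.

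Now we apply the partial integration of \cite[Lemma 8]{W2010}. For every real $y$,
\[
\int_{0}^{\infty}\Bigl(\lambda-s+\frac{y\sqrt s}{2}\Bigr)s^{\lambda-1}e^{-s+y\sqrt s}ds
=\Bigl[s^{\lambda}e^{-s+y\sqrt s}\Bigr]_{0}^{\infty}=0.
\]
Put $y=\xi(u)$ and integrate over $\pi$. It follows that $\Psi_{j}(\xi)\rightarrow\lambda$ uniformly on the above set of $\xi$. Since $\Pr(\zeta_{n}>A)\leq C/A^{4}$, we have $\Phi_{n}\rightarrow\lambda$ in probability. By Lemma \ref{L2},
\[
E[\Phi_{n}^{2}]\leq C\,E[\av{s^{2}}_{n}+\zeta_{n}^{4}]\leq C(1+nt')^{2}\leq C.
\]
Hence $E[\Phi_{n}]\rightarrow\lambda$. (Q.E.D.)

\subsection{Proof of Theorem \ref{T3}}

(1) Since $K_{n}(\hat w,v)\leq K_{n}(v,v)=0$, eq.(\ref{eq:standard}) gives $nK(\hat w,v)\leq\zeta_{n}^{2}$. Lemma \ref{L2} (1) completes the proof.

\noindent(2) The function $U(n)=\sup_{v}n\,t(n,v)$ is definable, and $U(n)\leq C\log(en)$ for $n\geq 1$. By (G.1), $U(n)/\log n$ is eventually monotone, so it has a finite limit. By Theorem \ref{T1},
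\[
\frac{1-\epsilon}{1+\epsilon}\,U((1+\epsilon)n)-C_{\epsilon}\leq n\GG^{*}(n)\leq
\frac{1+\epsilon}{1-\epsilon}\,U((1-\epsilon)n)+C_{\epsilon}.
\]
Hence $n\GG^{*}(n)/\log n$ has the same limit.

\noindent(3) The last inequalities, the monotonicity of $t(\cdot)$, and $t(\cdot)\leq\overline K$ show that (a) holds if and only if $U$ is bounded on $(0,\infty)$.

Condition (b) implies that $U$ is bounded, by eq.(\ref{eq:half}). Conversely, suppose $\theta=\log(V(2t)/V(t))>0$. Then eq.(\ref{eq:jump}) with $t'=2t$ and $n=\theta/(2t)$ gives $U(n)>\theta/2$. Thus boundedness of $U$ implies (b).

If $U$ is bounded, then $N_{i}\kappa_{i}\leq C$ on each plateau, and (c) follows from $N_{i-1}\kappa_{i}\geq c$. Conversely, assume (c). The number of stages is bounded, so for each $n\geq 1$ there is $n'\leq n$ with $n/n'\leq C$ such that either $n'=1$ or $n'$ lies in a descent. Then $n\,t(n)\leq Cn't(n')\leq C$. (Q.E.D.)

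\subsection{Proof of Theorem \ref{T4}}

Condition (A.2) holds with $M=C(1+|y|)$. We have $K(w,v)=\|F_{w}-F_{v}\|^{2}/2$, where $\|\cdot\|$ is the $L^{2}$ norm of the input distribution. Put $F_{*}(x)=\sum_{k}\tanh(b_{k}^{*}x)$, so that $F_{v_{\delta}}=\delta F_{*}$.

\begin{Lemma}\label{L7}
There are $\epsilon_{*},A_{*}>0$ such that, if $|b_{k}|\leq 1$, $\alpha_{k}\in\RR$, and $\|\sum_{k=1}^{H}\alpha_{k}\tanh(b_{k}x)-F_{*}\|\leq\epsilon_{*}$, then $\max_{k}|\alpha_{k}|\leq A_{*}$.
\end{Lemma}

Applying this lemma to $\alpha_{k}=a_{k}/\delta$, we obtain
\[
V(\epsilon_{*}^{2}\delta^{2}/2,v_{\delta})\leq C\delta^{H}.
\]
On the other hand, consider the parameters that satisfy
\[
\delta^{1/3}\leq b_{1},b_{2}\leq 2\delta^{1/3},\qquad|a_{1}|\leq 1/4,\qquad|a_{1}b_{1}+a_{2}b_{2}|\leq\delta,
\]
and $|a_{k}|\leq\delta$, $|b_{k}|\leq 1$ for $k\geq 3$. For small $\delta$ they belong to $W$, and their volume is at least $c\,\delta^{2/3}\delta^{2/3}\delta^{H-2}$. Since $|\tanh z-z|\leq|z|^{3}/3$, they satisfy $|F_{w}|\leq C\delta$. Hence, for a constant $C_{1}>\epsilon_{*}^{2}$,
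\[
V(C_{1}\delta^{2},v_{\delta})\geq c\,\delta^{H-2/3}.
\]
By eq.(\ref{eq:jump}), $t(n,v_{\delta})>\epsilon_{*}^{2}\delta^{2}/2$ for $n\leq c\,\delta^{-2}\log(1/\delta)$.

For the upper bound, the triangle inequality gives
\[
V(t/4,0)\leq V(t,v_{\delta})\leq V(4t,0)\qquad(t\geq C_{2}\delta^{2})
\]
with a constant $C_{2}$. The function $V(t,0)$ is asymptotic to $c\,t^{q}|\log t|^{k}$, so $V(4t,0)/V(t/8,0)$ is bounded. By eq.(\ref{eq:half}), either $t(n,v_{\delta})<2C_{2}\delta^{2}$ or $n\,t(n,v_{\delta})\leq C$.

Theorem \ref{T1} with $\epsilon=1/2$ now gives both bounds on $\GG(n,v_{\delta})$. Lastly, choose $\delta^{2}=c'(\log n)/n$ with a small constant $c'>0$. Every large $n$ then lies in the stated range, so $\GG^{*}(n)\geq c(\log n)/n$. (Q.E.D.)

\section{Discussion}

Let us compare the theorems with earlier work and state their limits.

Firstly, differentiating the free energy $nL_{\alpha}+\lambda_{\alpha}\log n+c_{\alpha}$ of a phase suggests a generalization error of the form $\kappa+\lambda/n$. Theorem \ref{T2} establishes the leading term of this prediction without assuming any decomposition into phases. Section 3.1 shows that the picture must also include descents whose coefficients are not pointwise learning coefficients. We do not determine the correction to $\kappa$ on a plateau.

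Secondly, the competition between $nt$ and $\log V(t)$ is familiar from the statistical mechanics of learning \cite{HKST} and from bounds on cumulative risk \cite{HO,Barron}. Such bounds do not determine the individual terms of the cumulative sum. Even a bounded oscillation of that sum in $\log n$ can change $n\GG(n)$ by a constant. Lemma \ref{L4} and the partial integration exclude such oscillations inside a descent.

Thirdly, the standard form and the two identities used here are due to Watanabe \cite{W2010}. The proof of Lemma \ref{L6} uses his generating function \cite{Wren}, which also underlies the sample insertion method of \cite{Kariya}. The new steps concern their uniformity in $v$ and the description of the scales at which they apply. The limit $\pi$ of the resolved coordinates may depend on the sequence of true distributions, but the partial integration gives the same answer for every $\pi$.

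Lastly, we have treated the ordinary posterior and true distributions inside the model. Condition (A.2) excludes ReLU networks and, in general, normal mixtures on an unbounded sample space. The constants $J$ and $R(\epsilon)$ come from finiteness theorems, and we have no useful estimate of their growth with the dimension. Thus Corollary \ref{C1} does not exclude other scaling laws for a sequence of growing models. Estimating these constants is left for future work.

\section{Conclusion}

We proved that the Bayes learning curves of a compact analytic model consist of a bounded number of descents and plateaus, uniformly over the true distributions in the model. We also characterized the models and priors for which long plateaus prevent a uniform $1/n$ rate.

\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}

By the uniformization theorem \cite[Theorem 0.1]{BM}, the compact subanalytic set $W\times W$ is the image of a compact real analytic manifold of dimension $m$ under an analytic map. We discard the components on which $K$ vanishes identically, and apply resolution of singularities \cite{Hironaka} on the others. We obtain finitely many analytic maps $g:[-2,2]^{m}\rightarrow W\times W$ such that the images of $[-1,1]^{m}$ cover $\{K>0\}$ and
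\[
K(g(u))=b(u)\,u^{2k},\qquad b(u)>0,
\]
where $b$ is analytic and $k$ is a multi-index. The exponents are even because $K\geq 0$. By taking small charts and rescaling, we may assume that each $g$ extends holomorphically to a neighborhood of the closed polydisc of radius 2, with values in $W^{*}\times W^{*}$.

We have $K=\int(e^{-f}+f-1)\,p(x|v)dx$, $|f|\leq M$, and $e^{-M}\leq p(x|v)/p_{0}(x)\leq e^{M}$. Hence
\begin{equation}\label{eq:KL}
\frac12\int f^{2}e^{-2M}p_{0}\,dx\leq K\leq\frac12\int f^{2}e^{2M}p_{0}\,dx.
\end{equation}
Thus $u\mapsto f(\cdot,g(u))$ is an analytic function with values in $L^{2}(e^{-2M}p_{0})$ whose norm is at most $C|u_{j}|^{k_{j}}$ for real $u$ and every $j$. Its derivatives in $u_{j}$ of order less than $k_{j}$ vanish on $\{u_{j}=0\}$. Therefore every Taylor coefficient with an index $\alpha$ such that $\alpha_{j}<k_{j}$ for some $j$ is zero almost everywhere.

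There are countably many coefficients, so outside one null set $f(x,g(u))/u^{k}$ is holomorphic on the polydisc. By the maximum principle it is bounded by $M(x)$. Divide $[-1,1]^{m}$ into orthants, reflect each onto $[0,1]^{m}$, and put
\[
a(x,u)=\frac{f(x,g(u))}{u^{k}\sqrt{b(u)}}.
\]
Then $f=\sqrt K\,a$ on each cube, and Cauchy's estimates bound the derivatives of $a$. Translate the cubes to make them disjoint, and call their union $\MM$. By (G.1), we can choose $u(w,v)\in g^{-1}(w,v)$ subanalytically.

The upper bound on $\|a\|_{0}$ follows from $|a|\leq CM$. If $K>0$, then eq.(\ref{eq:KL}) and the Cauchy--Schwarz inequality give $2\leq\int a^{2}e^{2M}p_{0}\,dx\leq C\|a\|_{0}$. (Q.E.D.)

\subsection{Proof of Lemma \ref{L2}}

(1) By the Sobolev inequality on each cube,
\[
\zeta_{n}^{4}\leq C\sum_{|\alpha|\leq m+1}\int_{\MM}|\partial^{\alpha}\xi_{n}(u)|^{4}du.
\]
Each $\partial^{\alpha}\xi_{n}(u)$ is a normalized sum of independent centered variables. Its fourth moment is at most $CE_{X}[M^{4}]\leq C\int M^{4}e^{M}p_{0}\,dx$, which is independent of $v$ and $n$.

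\noindent(2) Put $Z(b)=\int e^{-bnK}\varphi\,dw$. For $0<b'<b$,
\[
e^{-S(bn)}\leq Z(b)\leq\frac{b}{b-b'}\,e^{-S(b'n)}.
\]
The lower bound follows by restricting the integral to $K\leq t(bn)$. The upper bound follows from $Z(b)=bn\int_{0}^{\infty}e^{-bnt}V(t)dt$ and $e^{-b'nt}V(t)\leq e^{-S(b'n)}$.

Since $|\sqrt s\,\xi_{n}|\leq\eta^{2}s+\zeta_{n}^{2}/(4\eta^{2})$, eq.(\ref{eq:standard}) gives
\[
\av{e^{\pm\eta s}}_{n}\leq e^{\zeta_{n}^{2}/(2\eta^{2})}\,\frac{Z(1\mp\eta-\eta^{2})}{Z(1+\eta^{2})}.
\]
Hence
\[
\log\av{e^{\pm\eta s}}_{n}\leq S((1+\eta^{2})n)-S((1\mp\eta-2\eta^{2})n)+C_{\eta}(1+\zeta_{n}^{2}).
\]
We have $1-\eta-2\eta^{2}\geq 1-2\eta$ and $1+\eta^{2}<1+\eta-2\eta^{2}<1+\eta$. By eq.(\ref{eq:concave}),
\begin{align*}
\log\av{e^{\eta s}}_{n}&\leq(\eta+3\eta^{2})\,n\,t((1-2\eta)n)+C_{\eta}(1+\zeta_{n}^{2}),\\
\log\av{e^{-\eta s}}_{n}&\leq-(\eta-3\eta^{2})\,n\,t((1+\eta)n)+C_{\eta}(1+\zeta_{n}^{2}).
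\end{align*}
Jensen's inequality and (1) prove (2).

\noindent(3) For $\eta=1/4$, the first of these bounds gives $\av{e^{s/4}}_{n}\leq e^{\Gamma}$, where $\Gamma=n\,t(n/2)+C(1+\zeta_{n}^{2})$. The posterior probability of $s>4\Gamma+4y$ is therefore at most $e^{-y}$. Hence $\av{s^{2}}_{n}\leq C(1+\Gamma^{2})$, and (3) follows from (1). (Q.E.D.)

\subsection{Proof of Lemma \ref{L3}}

(1) For $r>0$ and $v\in W$, consider the supremum of $b\in(0,1]$ such that $W\cap\{|w-v|\leq r\}$ contains a Euclidean ball of radius $b$ on which $\varphi\geq b$. Let $b(r)$ be the infimum of this supremum over $v$.

Cover $W$ by finitely many open balls of radius $r/2$ with centers in $W$. Each has positive prior mass. Since $\varphi$ is continuous outside a closed null set, each contains a ball on which $\varphi$ is bounded away from zero. Every ball $\{|w-v|\leq r\}$ contains one member of the cover, so $b(r)>0$. The function $b$ is nondecreasing and subanalytic, so $b(r)\geq c\,r^{q}$ on $(0,1]$ for some $q>0$. Also $K(w,v)\leq C|w-v|$. Therefore $V(Cr)\geq c\,b(r)^{d+1}$, which proves (1).

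\noindent(2) Put $\rho(w,v)=\|\ell(\cdot,w)-\ell(\cdot,v)\|_{0}$. This is a pseudometric with analytic square, and $c\sqrt K\leq\rho\leq C\sqrt K$ by Lemma \ref{L1}. Let $\mu(r,v)$ be the prior mass of the closed $\rho$-ball of radius $r$ about $v$. It is constructible by (G.2). It is enough to find $A',r_{0}$ such that $\mu(A'r,v)\geq 2\mu(r,v)$ for all $v$ and $0<r\leq r_{0}$.

Suppose that they do not exist. By definable choice, there are definable functions $v(\epsilon)$ and $0<r(\epsilon)\leq\epsilon^{2}$ such that
\begin{equation}\label{eq:flat}
\mu(r(\epsilon)/\epsilon,v(\epsilon))<2\mu(r(\epsilon),v(\epsilon)).
\end{equation}
As $\epsilon\rightarrow+0$, the curve $v(\epsilon)$ has a limit $v_{0}\in W$. Put $\delta=\rho(v(\epsilon),v_{0})$. The ratio $\delta/r$ has a limit in $[0,\infty]$.

Assume first that $\delta\leq Br$ for a constant $B$ and all small $\epsilon$. Then eq.(\ref{eq:flat}) gives
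\[
\mu((1/\epsilon-B)r,v_{0})<2\mu((1+B)r,v_{0}).
\]
This is impossible for small $\epsilon$, because $\mu(r,v_{0})$ is nondecreasing and asymptotic to a positive multiple of $r^{q}|\log r|^{k}$ with $q>0$.

Assume next that $\delta/r\rightarrow\infty$. Then $\delta$ is positive, strictly monotone, and tends to zero, so we can use it as the parameter of the curve. By (G.1), the following three statements hold near $\delta=0$.

(i) We have $r'(\delta)\rightarrow 0$, since $r'$ has a limit and $r(\delta)/\delta\rightarrow 0$.

(ii) The mass $\mu(r(\delta),v(\delta))$ is increasing in $\delta$. Indeed, it is monotone, positive, and at most $\mu(2\delta,v_{0})$, which tends to zero.

(iii) The curve $v(\delta)$ is 2-Lipschitz for $\rho$. To see this, put $u(\delta)=u(v(\delta),v_{0})$. By Lemma \ref{L1},
\[
\ell(\cdot,v(\delta))-\ell(\cdot,v_{0})=\delta\,\frac{a(\cdot,u(\delta))}{\|a(\cdot,u(\delta))\|_{0}},
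\]
and the derivative of the right hand side has norm at most $1+C\delta|u'(\delta)|$. Each coordinate of $\delta u'(\delta)$ has a limit in $[-\infty,\infty]$. The limit is zero, because otherwise $u(\delta)$ would be unbounded.

Fix a small $\delta$, and put $r=r(\delta)$ and $\delta'=\delta+5r$. By (i), $r(\delta')\leq 2r$. By the triangle inequality and (iii),
\[
5r\leq\rho(v(\delta),v(\delta'))\leq 10r.
\]
The ball of radius $r$ about $v(\delta)$ and the ball of radius $r(\delta')$ about $v(\delta')$ are thus disjoint, and both lie within distance $12r$ of $v(\delta)$. By (ii), $\mu(12r,v(\delta))\geq 2\mu(r,v(\delta))$. This contradicts eq.(\ref{eq:flat}).

\noindent(3) By (1), $n\,t(n)\leq S(n)\leq 1-\log V(1/n)\leq C\log(en)$. If $t(n)\leq t_{0}$, comparison with $A\,t(n)$ and (2) give $(A-1)\,n\,t(n)\geq\log 2$. Otherwise $n\,t(n)\geq t_{0}$. (Q.E.D.)

\subsection{Proof of Lemma \ref{L4}}

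We begin with an elementary estimate. On an open interval other than $\RR$, let $\delta(x)$ be the distance to the boundary. Suppose that the functions $z_{1}=x-\theta_{1}$ and $z_{j+1}=\log|z_{j}|-\theta_{j+1}$ do not vanish there. Then
\begin{equation}\label{eq:logs}
|z_{j}'/z_{j}|\leq C_{j}/\delta,
\end{equation}
where $C_{j}$ depends only on $j$. To prove this, assume inductively that $z_{j}'\neq 0$ and $|z_{j}''/z_{j}'|\leq C/\delta$, which is true for $j=1$. Within distance $\delta(x)/2$ of $x$, the derivative $z_{j}'$ then changes by at most a bounded factor. Moving in the direction in which $|z_{j}|$ decreases, and using $z_{j}\neq 0$, we find $|z_{j}(x)|\geq c\,\delta(x)|z_{j}'(x)|$. This is eq.(\ref{eq:logs}). The induction continues because
\[
z_{j+1}'=\frac{z_{j}'}{z_{j}},\qquad\frac{z_{j+1}''}{z_{j+1}'}=\frac{z_{j}''}{z_{j}'}-\frac{z_{j}'}{z_{j}}.
\]

Apply (G.3) to $V(t,v)$. For fixed $v$, put in $T$ the logarithms of the finite positive endpoints of the fibers of the cells. The functions $L$ and $\Delta$ are definable in $(\tau,v)$ by (G.2). By (G.1), we can add a bounded number of points so that, between consecutive points, $V$ is $C^{1}$ and both $L$ and $\Delta$ are monotone. Lastly, add $\log\overline K$ and remove all larger points.

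Let $I$ be a component, and put $Y=|y_{0}|^{q_{0}}\cdots|y_{r}|^{q_{r}}$ on $I$. We claim that
\begin{equation}\label{eq:Y}
\Bigl|\frac{d}{d\tau}\log Y-q_{0}\Bigr|\leq\frac{C}{h(\tau)}.
\end{equation}
If $\Theta_{0}\equiv 0$, then $y_{0}=e^{\tau}$ and $y_{1}=\tau-\Theta_{1}$, so we apply eq.(\ref{eq:logs}) to $y_{1},\ldots,y_{r}$ with $x=\tau$. Otherwise $|t-\Theta_{0}|<\epsilon_{0}t$, so $I$ has bounded length. The distance from $t$ to the boundary of $\exp(I)$ is then at least $c\,t\,h(\tau)$. Applying eq.(\ref{eq:logs}) to $y_{0},\ldots,y_{r}$ with $x=t$ gives $|d\log Y/d\tau|\leq C/h$. Since $h$ is bounded on $I$, eq.(\ref{eq:Y}) follows again.

On $I$, the oscillation of $\log V-\log Y$ is bounded. Hence, with $h=h(\tau)$, the averages of $L$ over $[\tau-h/2,\tau]$ and over $[\tau,\tau+h/2]$ both differ from $q_{0}$ by at most $C/h$. By monotonicity, $L(\tau)$ lies between these averages. Thus $|L(\tau)-q_{0}|\leq C/h(\tau)$.

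If $q_{0}>0$, put $\lambda_{I}=q_{0}$. Suppose $q_{0}\leq 0$. Then $L\leq C/h$, so $\log V$ increases by at most a constant on the middle half of any subinterval of $I$. If the subinterval has length $l$, Lemma \ref{L3} (2) shows that this increase is at least $cl-C$. Therefore $I$ has bounded length, and the required estimate holds with $\lambda_{I}=1$ and a larger $C$. There are finitely many cells, so the values $\lambda_{I}$ lie in a finite set $\Lambda$ independent of $v$.

It remains to bound $\Delta$. For fixed $z$ and $v$, the function $P(\tau,z)$ is uniformly bounded and has a uniformly bounded number of monotone pieces. Its total variation is therefore at most $C$, and
\[
\int_{\RR}\ \sup_{|\tau'-\tau|\leq 1}|P(\tau',z)-P(\tau,z)|\,d\tau\leq C.
\]
Also $P$ is uniformly Lipschitz in $z$. Let $0<\epsilon<\sup\Delta\leq C$. Take a $c\epsilon$-net of $[0,1]^{m}$ with at most $C\epsilon^{-m}$ points. If $\Delta(\tau)>\epsilon$, the above integrand exceeds $\epsilon/2$ at some point of the net. Hence $\{\tau;\Delta(\tau)>\epsilon\}$ has measure at most $C\epsilon^{-m-1}$.

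If $\tau\in I$ and $\Delta(\tau)>\epsilon$, then by monotonicity $\Delta>\epsilon$ on an interval of length $h(\tau)$. Thus $h(\tau)\leq C\epsilon^{-m-1}$, which proves the second inequality of eq.(\ref{eq:homog}). (Q.E.D.)

\subsection{Proof of Lemma \ref{L5}}

Put $\tau(n)=\log t(n)$. If $\tau(n)\notin T$, differentiation at the minimum gives
\begin{equation}\label{eq:first}
n\,t(n)=L(\tau(n)).
\end{equation}
Let $h_{0}=2C/\min\Lambda$, where $C$ is the constant in eq.(\ref{eq:homog}). Partition $(-\infty,\log\overline K]$ into a bounded number of intervals of two types. The {\it far} intervals are the components of $\{h>h_{0}\}$. On each {\it near} interval, $h\leq h_{0}$ and one point of $T$ is a nearest point throughout. Since $\tau(n)$ is monotone, the preimages of these intervals in $[1,\infty)$ are intervals. The nonempty interiors of the preimages are the stages.

Consider a stage that comes from a far interval contained in $I$, and put $\lambda=\lambda_{I}$. By eqs.(\ref{eq:homog}) and (\ref{eq:first}), $\lambda/2\leq n\,t(n)\leq 3\lambda/2$ in the stage. If $n$ is $R$-deep and $R>6$, then $2n/R$ and $Rn/2$ also lie in the stage, and
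\[
\tau(2n/R)-\tau(n)\geq\log(R/6),\qquad\tau(n)-\tau(Rn/2)\geq\log(R/6).
\]
All three values of $\tau$ belong to $I$, so $h(\tau(n))\geq\log(R/6)$. Since $|\tau(n)+\log n|\leq C$, statement (1) follows.

Consider a stage that comes from a near interval with nearest point $\theta\in T$, and put $\kappa=e^{\theta}$. Then $e^{-h_{0}}\leq t(n)/\kappa\leq e^{h_{0}}$ in the stage. Lemma \ref{L3} (3) gives $c\leq n\kappa\leq C\log(en)$ there. Thus the stage is bounded, and letting $n$ tend to its endpoints proves eq.(\ref{eq:height}). If $n$ is $R$-deep, then $n\,t(n)\geq cR$. Either $\tau(n)=\theta$, or eqs.(\ref{eq:homog}) and (\ref{eq:first}) give
\[
cR\leq\max\Lambda+\frac{C}{|\tau(n)-\theta|}.
\]
In both cases $|\tau(n)-\theta|\leq C/R$ for large $R$, which proves (2). (Q.E.D.)

\subsection{Proof of Lemma \ref{L6}}

Write $f=f(X_{n+1},w,v)$ and $M=M(X_{n+1})$. For $0\leq\alpha\leq 1$, define
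\[
\chi(\alpha)=-\log\av{e^{-\alpha f}}_{n},\qquad
\av{\,\cdot\,}^{\alpha}=\frac{\av{\,\cdot\;e^{-\alpha f}}_{n}}{\av{e^{-\alpha f}}_{n}}.
\]
Then $\chi(0)=0$, $\chi'(\alpha)=\av{f}^{\alpha}$, and $\av{\cdot}^{1}=\av{\cdot}_{n+1}$. By independence and exchangeability of the samples,
\[
E[\chi(1)]=\GG(n),\quad E[\chi'(0)]=E[G_{g}(n)],\quad E[\chi'(1)]=E[G_{t}(n+1)].
\]
The density of $\av{\cdot}^{\alpha}$ relative to $\av{\cdot}_{n}$ is at most $e^{2M}$, and $|f|\leq CM\sqrt K$ by Lemma \ref{L1}. The derivative $\chi'''$ is the third central moment of $f$, and the derivative of $\av{K}^{\alpha}$ is minus the covariance of $K$ and $f$. By H\"older's inequality,
\[
|\chi'''(\alpha)|+\Bigl|\frac{d}{d\alpha}\av{K}^{\alpha}\Bigr|\leq C(M^{3}+M)\,e^{2M}\av{K^{3/2}}_{n}.
\]
The right hand side does not depend on $\alpha$, and $M$ is independent of the first $n$ samples. By Lemmas \ref{L2} (3) and \ref{L3} (3), its expectation is at most $C(\log(en)/n)^{3/2}$.

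The trapezoidal rule gives
\[
\Bigl|\chi(1)-\frac{\chi'(0)+\chi'(1)}{2}\Bigr|\leq\frac{1}{12}\sup_{\alpha}|\chi'''(\alpha)|,
\]
and $G_{g}(n+1)-G_{g}(n)=\av{K}^{1}-\av{K}^{0}$. Therefore
\[
\Bigl|\GG(n)-\frac12E[G_{g}(n+1)+G_{t}(n+1)]\Bigr|\leq C\Bigl(\frac{\log en}{n}\Bigr)^{3/2}.
\]
Multiplying by $n+1$ completes the proof. (Q.E.D.)

\subsection{Proof of Lemma \ref{L7}}

Put
\[
\psi(z)(x)=\frac{\tanh(\sqrt z\,x)}{\sqrt z}=\sum_{j=0}^{\infty}\theta_{j}z^{j}x^{2j+1}.
\]
This is an $L^{2}$-valued analytic function on $|z|<2$, every $\theta_{j}$ is nonzero, and $\tanh(bx)=b\,\psi(b^{2})(x)$. The derivatives $\psi^{(i)}(z)$ for distinct pairs $(i,z)$ are linearly independent. Indeed, a linear relation would give a combination of derivatives at points that vanishes on every polynomial in $z$, and such a combination is zero by Hermite interpolation.

If the lemma is false, there is a sequence of parameters for which
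\[
\sum_{k}\alpha_{k}b_{k}\,\psi(z_{k})\rightarrow F_{*},\qquad\max_{k}|\alpha_{k}|\rightarrow\infty,
\]
where $z_{k}=b_{k}^{2}$. We may assume $z_{k}\rightarrow\bar z_{k}\in[0,1]$. By Newton's interpolation formula, the sum is a linear combination of the divided differences $\psi[z_{1},\ldots,z_{j}]$, $1\leq j\leq H$, where repeated nodes are allowed. These converge to $\psi[\bar z_{1},\ldots,\bar z_{j}]$, which are linearly independent. Hence the coefficients of the combination stay bounded, and $F_{*}$ is a linear combination of values and derivatives of $\psi$ at $\bar z_{1},\ldots,\bar z_{H}$.

However, $F_{*}=\sum_{k}b_{k}^{*}\psi((b_{k}^{*})^{2})$ involves $H$ distinct nodes with nonzero coefficients. By linear independence, the $\bar z_{k}$ are a permutation of the $(b_{k}^{*})^{2}$. Thus the functions $\psi(z_{k})$ have linearly independent limits, and the products $\alpha_{k}b_{k}$ are bounded. Since each $|b_{k}|$ has a positive limit, the $\alpha_{k}$ are bounded, which is a contradiction. (Q.E.D.)

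\begin{thebibliography}{99}

\bibitem{Barron} A. R. Barron, Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems, {\it Bayesian Statistics 6}, Oxford University Press, 27--52, 1999.

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, {\it Publ. Math. IH\'ES}, 67, 5--42, 1988.

\bibitem{Chen} Z. Chen, E. Lau, J. Mendel, S. Wei, and D. Murfet, Dynamical versus Bayesian phase transitions in a toy model of superposition, arXiv:2310.06301.

\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, {\it Illinois J. Math.}, 44, 884--888, 2000.

\bibitem{Dries} L. van den Dries, {\it Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DMM} L. van den Dries, A. Macintyre, and D. Marker, The elementary theory of restricted analytic fields with exponentiation, {\it Ann. of Math.}, 140, 183--205, 1994.

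\bibitem{Elliott} C. Elliott, E. Urdshals, D. Quarel, M. Farrugia-Roberts, and D. Murfet, Stagewise reinforcement learning and the geometry of the regret landscape, arXiv:2601.07524.

\bibitem{EGR} T. van Erven, P. Gr\"unwald, and S. de Rooij, Catching up faster by switching sooner, {\it J. R. Stat. Soc. B}, 74, 361--417, 2012.

\bibitem{HKST} D. Haussler, M. Kearns, H. S. Seung, and N. Tishby, Rigorous learning curve bounds from statistical mechanics, {\it Machine Learning}, 25, 195--236, 1996.

\bibitem{HO} D. Haussler and M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, {\it Ann. Statist.}, 25, 2451--2492, 1997.

\bibitem{Hironaka} H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, {\it Ann. of Math.}, 79, 109--326, 1964.

\bibitem{Kariya} N. Kariya, Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response, arXiv:2612.41807.

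\bibitem{LR} J.-M. Lion and J.-P. Rolin, Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles, {\it Ann. Inst. Fourier}, 47, 859--884, 1997.

\bibitem{Opris} A. Opris, On preparation theorems for $\RR_{\rm an,exp}$-definable functions, arXiv:2112.08161.

\bibitem{WY} C. Wang and Y. Yang, PAC-Bayes bounds for Gibbs posteriors via singular learning theory, arXiv:2604.17219.

\bibitem{W2001} S. Watanabe, Algebraic analysis for nonidentifiable learning machines, {\it Neural Computation}, 13, 899--933, 2001.

\bibitem{Book} S. Watanabe, {\it Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.

\bibitem{W2010} S. Watanabe, Equations of states in singular statistical estimation, {\it Neural Networks}, 23, 20--34, 2010. arXiv:0712.0653.

\bibitem{Wren} S. Watanabe, Asymptotic learning curve and renormalizable condition in statistical learning theory, {\it J. Phys. Conf. Ser.}, 233, 012014, 2010.

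\bibitem{WA} S. Watanabe and S. Amari, Learning coefficients of layered models when the true distribution mismatches the singularities, {\it Neural Computation}, 15, 1013--1033, 2003.

\bibitem{Yang} Y. Yang, Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation, {\it Biometrika}, 92, 937--950, 2005.

\end{thebibliography}

\end{document}
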